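# Limits of Spatial Adaptation to Star-Shaped Neighborhoods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Anisotropic denoising by local approximation tries to imitate an oracle that averages, at every point, over the best star-shaped neighborhood. This paper determines how much of the oracle's accuracy can be obtained from data, up to constants in the exponent and a factor $\log n$. The model has $n$ observations at uniform random points of a square, a bounded intensity, and exponential family noise. The oracle fits constants, its bias is measured in the uniform norm, and risks are integrated squared errors. Over all images with oracle risk at most $\varepsilon$, where $C/n\le\varepsilon\le1/2$, the minimax risk is at least $c\exp\{-C\log^2(1/\varepsilon)/\log n\}$ and at most $C\log n\cdot\exp\{-c\log^2(1/\varepsilon)/\log n\}$. Thus an ideal rate $n^{-\rho}$ guarantees a rate whose exponent is of order $\rho^2$, and no better. The ideal rate $\exp(-\sqrt{\log n})$ does not even guarantee uniform consistency. For neighborhoods built from $\Gamma\ge8$ equal sectors, $\log n$ in the exponent is replaced by $\log(\min\{\Gamma,n\}/\varepsilon)$. One estimate, which uses neither $\varepsilon$ nor $\Gamma$ but is not computationally efficient, attains the upper bound.**

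***Index Terms*—Adaptive nonparametric regression, anisotropic imaging, minimax risk, Nikodym set, oracle inequality, star-shaped neighborhood.**

## I. Introduction

Pointwise adaptive smoothing is well understood when the candidate windows are nested. Lepski's rule [2], [3], the intersection of confidence intervals (ICI) rule [4], and the fitted local likelihood (FLL) rule [1] perform as well as the ideal window, up to a logarithmic factor.

For images, the shape of the window matters as much as its size. The anisotropic ICI and FLL algorithms [1], [5], [6] therefore aim at the ideal *star-shaped* neighborhood of each point. They approximate it by sectors and select a length for every sector. Katkovnik and Spokoiny [1] prove an oracle inequality for one sector, and leave the theory of the star-shaped estimate as an open question. Behind this question is a more basic one. If ideal star-shaped neighborhoods would denoise an image well, how well can it be denoised without knowing them?

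Earlier work does not settle this. The selection rule of [7] handles unordered families of kernels, but its bounds involve an enlarged bias and structural conditions on the family. Minimax rates are known for images with regular edges [8], and anisotropic averaging nearly attains them for smooth edges [10]. On such images, an oracle that knows the two sides of the edge estimates as if there were no edge [9]. So an oracle can be better than every estimate. These results do not say what a small oracle risk implies for an arbitrary image.

This paper answers the question for the integrated risk under a uniform random design. Let $\varepsilon$ be the ideal risk and $\Gamma$ the number of sectors, with $\Gamma=\infty$ meaning all star-shaped sets. The attainable risk is governed by the quantity

$$\frac{\log^2(1/\varepsilon)}{\log(\min\{\Gamma,n\}/\varepsilon)}.$$

Theorem 1 gives an estimate whose risk is exponentially small in this quantity, apart from a factor $\log n$. It requires no smoothness of the image or of its edges. Theorem 2 shows that only the constant in the exponent and the factor in front can be improved. The lower bound holds for every method, including ICI and FLL.

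Both theorems come from one geometric effect. A thin region in which the image is still undetermined can be shortened by a fraction $\eta$ while losing only a fraction $\eta^2$ of its area. The lower bound iterates this operation. The upper bound shows, by a potential function, that no arrangement of neighborhoods does substantially better.

The construction is related to Nikodym's set [11], [12], almost every point of which is accessible by a line from outside. Here the access must be by cones, in two colors that never meet. Boxes that are nested both as sets of points and as sets of lines occur in Schwartz's work on Pappus's theorem [14]. The threshold $\sqrt{\log n}$ resembles Karagulyan's lower bound for directional Hilbert transforms [13]. Sweeping the plane by a line is a standard device [15]. No theorem from these works is used.

Section II introduces the model and the ideal risk. Section III presents the estimate and the main results. The lower bound is proved in Section IV and the upper bound in Section V.

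## II. Observations and Ideal Neighborhoods

### A. Stochastic Observations

Let $\Omega=[0,1]^2$ and $\Theta=[\theta_0,\theta_1]$, where $\theta_0<\theta_1$. An *image* is a Borel function $\theta:\Omega\to\Theta$. We observe $n\ge3$ independent pairs $(X_i,Y_i)$, where $X_i$ is uniform on $\Omega$ and $Y_i\sim P_{\theta(X_i)}$ given $X_i$.

Here $(P_\theta)$ is an exponential family parametrized by its mean, with variance bounded on $\Theta$. The Gaussian, Poisson, and Bernoulli models are examples. Only the mean and the variance bound will be used.

We write $\|\cdot\|$ for the norm of $L_2(\Omega)$, $|A|$ for area, and $\#A$ for cardinality. Positive constants $c,C$ may change from line to line. They depend only on $\Theta$ and the variance bound.

### B. Star-Shaped Neighborhoods and the Ideal Risk

A *star* at $x$ is a Borel set $U\subset\Omega$ that contains the segment $[x,x']$ for every $x'\in U$. For an integer $\Gamma\ge8$, a *$\Gamma$-star* is a star consisting of $x$ and the sectors

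$$\{x+\rho(\cos\phi,\sin\phi):\ 0<\rho<h_j,\ \ 2\pi(j-1)/\Gamma<\phi<2\pi j/\Gamma\},\qquad j=1,\dots,\Gamma,$$

with arbitrary lengths $h_j\ge0$. For $\Gamma=\infty$, every star is admitted.

The local likelihood estimate on $U$ is the mean of the $Y_i$ with $X_i\in U$. Give it any value in $\Theta$ if there are none. Its squared risk at $x$ is at most $C$ times the expression in square brackets below. Following the notion of an ideal window in [4], define

$$r_\Gamma(x)=\min\Big\{1,\ \inf_U\Big[\sup_{x'\in U}|\theta(x')-\theta(x)|^2+\frac1{n|U|}\Big]\Big\},\qquad R_\Gamma(\theta)=\int_\Omega r_\Gamma(x)\,dx. \tag{1}$$

The infimum is over $\Gamma$-stars at $x$. The integral is understood as an upper integral. We call $R_\Gamma(\theta)$ the *ideal risk*. It is always at least $1/n$.

The object of study is the minimax risk

$$\mathcal M(n,\Gamma,\varepsilon)=\inf_{\hat\theta}\ \sup_{\theta:\,R_\Gamma(\theta)\le\varepsilon}\boldsymbol E\|\hat\theta-\theta\|^2 .$$

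The following fact is used repeatedly.

**(S)** A circular sector in $\Omega$ with apex $x$, radius $\rho$, and angle $\psi\ge4\pi/\Gamma$ contains a $\Gamma$-star at $x$ of area at least $\psi\rho^2/6$.

Indeed, complete sectors of the partition fill at least a third of its angle. In particular, if $\theta$ is constant on an axis-parallel rectangle with sides at least $h$, then $r_\Gamma\le C/(nh^2)$ inside the rectangle.

### C. Unobserved Cells

*Lemma 1:* Consider disjoint cells of total area $\mu$, each of area at most $1/n$. Fix the image outside the cells, and give each cell the value $\theta_0$ or $\theta_1$. If all the resulting images have $R_\Gamma\le\varepsilon$, then $\mathcal M(n,\Gamma,\varepsilon)\ge(\theta_1-\theta_0)^2\mu/16$.

*Proof:* Choose the values by independent fair coins. A cell contains no design point with probability at least $(1-1/n)^n\ge1/4$. On this event the posterior variance of its value is $(\theta_1-\theta_0)^2/4$. Sum over the cells. ∎

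*Example:* Let $\Gamma=8$, and use coordinates $(t,y)$. Put $w=1/(4\lceil\sqrt n\,\rceil)$. Cut the column $(1/2,1/2+w)\times(1/4,3/4)$ into cells of height $2w$. Outside the cells, let $\theta=\theta_1$ for $t\ge1/2+w$ and $\theta=\theta_0$ otherwise.

Each interior point of a cell has an octant of radius $1/4$ that leaves the cell through its left side. It has another that leaves through the right side. Whichever value the cell has, the image is constant on one of these two octants. Hence $R_8\le C/n$, while Lemma 1 gives a minimax risk of at least $c/\sqrt n$.

So a logarithmic payment for adaptation is impossible even for eight sectors. The direction of the ideal neighborhood reveals the value to be estimated. In this example that happens only near an edge. With many directions it can happen on a fixed fraction of the whole image.

## III. Adaptive Estimate and Main Results

### A. The Estimate

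Fix a family $\mathcal H_n$ of at most $Cn^4$ half-planes, closed under complements, such that every half-plane differs from some member by a set of area at most $n^{-2}$ within $\Omega$. A grid of angles and offsets gives such a family.

Let $\mathcal F_k$ consist of the functions

$$g=\theta_0+\frac{\theta_1-\theta_0}{q}\sum_{j=1}^q\mathbf 1_{A_j},\qquad q\le k. \tag{2}$$

Here the $A_j$ are formed from members of $\mathcal H_n$ by unions and intersections, with at most $k$ occurrences of half-planes in total. Counting such expressions gives $\log\#\mathcal F_k\le Ck\log n$.

The estimate is computed in two steps:

1) for $k=1,\dots,n$, find a least squares fit $\tilde\theta_k\in\mathcal F_k$ to the first $\lfloor n/2\rfloor$ observations;
2) let $\hat\theta$ be the $\tilde\theta_k$ with the smallest residual sum of squares on the remaining observations.

### B. Accuracy

Throughout,

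$$J=\log(1/\varepsilon),\qquad H=\log\min\{\Gamma,n\},\qquad m=J+H.$$

*Theorem 1:* Let $8\le\Gamma\le\infty$ and $\varepsilon\le1/2$. Every image with $R_\Gamma(\theta)\le\varepsilon$ satisfies

$$\boldsymbol E\|\hat\theta-\theta\|^2\le C\log n\cdot\exp(-cJ^2/m). \tag{3}$$

*Theorem 2:* There is an absolute constant $C_0$ such that, for $8\le\Gamma\le\infty$ and $C_0/n\le\varepsilon\le1/2$,

$$\mathcal M(n,\Gamma,\varepsilon)\ge c\exp(-CJ^2/m). \tag{4}$$

In the range of Theorem 2, these bounds show that $\log(1/\mathcal M)$ is of exact order $J^2/m$ whenever $J^2/m\ge C\log\log n$ with $C$ large enough.

### C. Consequences

The next two statements follow by substitution in (3) and (4).

*Corollary 1:* Let $\Gamma=\infty$.

1) For $0<\rho<1$ and all large $n$,
$$c\,n^{-C\rho^2}\le\mathcal M(n,\infty,n^{-\rho})\le C\,n^{-c\rho^2}\log n .$$
2) For all large $n$, $\mathcal M\big(n,\infty,e^{-\sqrt{\log n}}\big)\ge c$.
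3) The estimate $\hat\theta$ is uniformly consistent over $\{R_\infty\le\varepsilon\}$ if $J^2\ge C\log n\log\log n$ with $C$ large enough.

In the second statement the ideal risk is smaller than every power of $1/\log n$. Nevertheless, in the worst case no estimate improves on a constant guess by more than a constant factor.

*Corollary 2:* Let $\Gamma$ and $\varepsilon\ge C_0/n$ depend on $n$, with $J/\log\log n\to\infty$. A bound $\mathcal M\le\varepsilon^a$, for some fixed $a>0$ and all large $n$, holds if and only if $H=O(J)$.

Thus the ideal risk controls the attainable risk up to a fixed power exactly when $\min\{\Gamma,n\}$ is at most polynomial in $1/\varepsilon$.

Two remarks concern the assumptions. First, the neighborhoods in the proof of Theorem 2 have zero bias, and the proof works for noiseless data. The lower bound therefore also applies to an oracle defined through the small modeling bias condition of [1]. Theorem 1 is proved only for the uniform bias in (1).

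Second, the random design is essential for Theorem 1. On a $\sqrt n\times\sqrt n$ grid, the strips between the rows can be given arbitrary values that are never observed, although $R_\infty\le Cn^{-1/2}$.

## IV. Lower Bound

### A. Nested Boxes

Fix $0<\eta\le1/4$. A *box* is an open trapezoid with two vertical sides whose lengths have ratio $\eta$. Its *base* is its projection on the $t$-axis. A line *crosses* a trapezoid if it meets both open vertical sides.

The *end piece* of a box is the part over the fraction $\eta$ of the base next to the short side. It includes the open vertical segment that separates it from the rest of the box.

*Lemma 2:* The end piece of a box $B$ has area at most $4\eta^2|B|$. The rest of $B$ is, up to a null set, a disjoint union of countably many boxes $B'$, called its children, with these properties:

1) the base of each $B'$ is the base of $B$ without that of the end piece;
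2) every line that crosses $B'$ crosses $B$;
3) $\sum_{B'}|B'|^{1/2}\le10\,|B|^{1/2}$.

*Proof:* After an affine change of coordinates,

$$B=\{0<t<1,\ 0<y<w(t)\},\qquad w(t)=1-(1-\eta)t.$$

Put $\nu=w(1-\eta)=2\eta-\eta^2$. The end piece has area at most $\eta\nu\le2\eta^2$, and $|B|\ge1/2$.

Halve each interval $(2^{-j-1},2^{-j})$, $j\ge1$, and add the mirror images in $(1/2,1)$. This partitions $(0,1)$, apart from countably many points, into intervals $(p,p+\delta)$. Each is at distance at least $2\delta$ from $0$ and from $1$, and $\sum\sqrt\delta<5$.

For each interval take the strip

$$\{0<t<1-\eta,\ \ p\,w(t)<y<(p+\delta)w(t)\}.$$

Its vertical sides have lengths $\delta$ and $\nu\delta$. Put $b=\eta\delta/(1+\eta)$ and $a=\delta-\eta b$. Then $\eta a+b=\nu\delta$. So one segment divides the strip into two boxes, with sides $(a,\eta a)$ and $(\eta b,b)$. These are the children. Property 1) is clear, and 3) holds because each child has area at most $\delta|B|$.

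Let a line $y=\ell(t)$ cross a child. Then it crosses the strip, so $f=\ell-pw$ satisfies $0<f(0)<\delta$ and $f(1-\eta)>0$. By linearity,

$$\ell(1)=p\eta+\frac{f(1-\eta)-\eta f(0)}{1-\eta}>\eta(p-2\delta)\ge0 .$$

Also $\ell(0)>0$. The symmetry $y\mapsto w(t)-y$ gives $\ell(0)<w(0)$ and $\ell(1)<w(1)$. This proves 2). ∎

### B. The Family of Images

We first work in the *tile* $[-1,2]^2$. Divide $(0,1)^2$ by a segment into two boxes, which form generation $0$. Apply Lemma 2 repeatedly to obtain generations $1,\dots,T$. The boxes of generation $T$ have base length $L=(1-\eta)^T$ and total area at least $(1-4\eta^2)^T$.

Put $\tau=10^{-4T}$, and call a box *small* if its area is below $\tau$. By property 3), the small boxes of all generations have total area at most

$$\sqrt\tau\,\sum_{j=0}^T\sqrt2\cdot10^j\le2\cdot10^{-T}. \tag{5}$$

Take each box of generation $T$ that is not small. Cut it into equal *cells* by segments that divide both vertical sides in the same proportions, so that each cell has area between $\tau L^2/2$ and $\tau L^2$. A cell is a box, and a line crossing it crosses the box from which it was cut.

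Define the image as follows:

- each cell receives an arbitrary value in $\{\theta_0,\theta_1\}$;
- in generations $0,\dots,T-1$, left end pieces receive $\theta_0$ and right end pieces receive $\theta_1$;
- points with $t\ge1$ receive $\theta_1$, and all remaining points receive $\theta_0$.

A line crossing a box or a cell crosses all its ancestors. Its slope is in $(-1,1)$, and it stays in the tile for $-1\le t\le2$. Outside the given box, it runs through end pieces of the ancestors and then leaves the unit square. Consequently:

**(L)** On a line crossing a box or a cell, the image equals $\theta_0$ to the left of that box or cell and $\theta_1$ to its right.

Let $x$ lie in a box or cell $B$ with base length $L_B$, at a relative height in $[\zeta,1-\zeta]$ within its vertical section. The short side of $B$ has length at least $\eta|B|/L_B$. The lines through $x$ that cross $B$ therefore fill an interval of slopes of length at least $2\zeta\eta|B|/L_B^2$. The corresponding angle is at least half of that.

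Suppose that $B$ is a cell, or that $B$ is not small and $x$ is in its end piece. Follow these lines to the left if $\theta(x)=\theta_0$, and to the right otherwise. By (L), the image is constant on a circular sector with apex $x$, radius $1$, and angle

$$\psi=\zeta\eta\tau/2. \tag{6}$$

This holds for every assignment of values to the cells.

### C. Proof of Theorem 2

We begin with the bound $\mathcal M\ge c\varepsilon$. Cut a corner square of area $\varepsilon/2$ into cells of area at most $1/n$, and put $\theta=\theta_0$ elsewhere. By (S), $R_\Gamma\le\varepsilon/2+C/n\le\varepsilon$ if $C_0$ is large. Lemma 1 gives the bound.

Fix a large absolute constant $J_0\ge100$. The bound just proved implies (4) if $J\le J_0$ or $J\ge H/100$. In the remaining case we may assume $J\ge\sqrt H$. Otherwise we replace $\varepsilon$ by the smaller number $e^{-\sqrt H}$, for which (4) is a positive constant. Thus

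$$\max\{J_0,\sqrt H\}\le J\le H/100 .$$

Choose

$$T=\lfloor H/12\rfloor,\qquad\eta=2J/T,\qquad\zeta=\varepsilon/8 .$$

Then $T\ge0.08H$, $J\le T$, $2/J\le\eta\le1/4$, and $L\le\varepsilon^2$. For $J_0$ large, we also have

$$\tau L^2\ge e^{-11T}\ge1/n,\qquad\psi\ge4\pi e^{-12T}\ge4\pi/\Gamma .$$

Cover $\Omega$ by $q^2$ scaled copies of the tile, where $q=\lceil(n\tau L^2)^{1/2}\rceil$. Every scaled cell has area at most $1/n$, and $q^2\le4n\tau L^2$.

At the points covered by (6), fact (S) gives

$$r_\Gamma(x)\le\frac{Cq^2}{n\psi}\le\frac{CL^2}{\varepsilon\eta}\le CJ\varepsilon^3\le\frac\varepsilon2 .$$

Almost every point of a tile outside its central square lies in a square of side $1/(3q)$ on which the image is constant. There $r_\Gamma\le Cq^2/n\le\varepsilon/2$. By (5), all other points have total area at most $2\cdot10^{-T}+2\zeta\le\varepsilon/2$. Hence $R_\Gamma\le\varepsilon$ for every assignment of values.

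The cells have total area at least

$$\tfrac19\big[(1-4\eta^2)^T-2\cdot10^{-T}\big]\ge\tfrac1{18}e^{-8\eta^2T}=\tfrac1{18}e^{-32J^2/T}.$$

Since $T\ge cm$, Lemma 1 proves (4). ∎

## V. Upper Bound

The main step is to separate two finite sets of points that carry noncrossing rays. The separating set must be simple, with a complexity that depends at most logarithmically on the number of points.

### A. Separation of Rays

Let $\mathcal B$ (blue) and $\mathcal R$ (red) be finite subsets of $S=[1,2]\times[0,1]$. All rays below are closed segments with slopes in $[-3,3]$. Assume the following.

- Each $x\in\mathcal B$ has blue rays from $x$ to the line $t=0$. Their slopes form a set of measure at least $\alpha\in(0,1]$.
- Each $z\in\mathcal R$ has one red ray starting at $z$. Either all red rays end on $t=3$, or all end on $t=0$.
- No blue ray meets a red ray.

We write $t_x$ for the abscissa of $x$.

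*Theorem 3:* Let $0<\tau\le\alpha$, $0<\zeta<1$, $0<\kappa\le1/6$, and $M=\log(e/\tau)$. Put

$$k=C\zeta^{-3}\tau^{-1}\big(M+\log(1+\#\mathcal B)\big).$$

There are a union $A$ of at most $k$ open parallelograms and a union $E$ of at most $k+(1+\#\mathcal R)^2$ closed convex sets such that

$$A\cap\mathcal R=\emptyset,\qquad\mathcal B\subset A\cup E,\qquad|E|\le C(\tau/\alpha)^{\kappa/2}e^{C\kappa^2M}+CM\zeta. \tag{7}$$

The two cases are treated in Sections V-B and V-C. Both use the following lemma.

*Lemma 3:* Let $(\mathcal L_t)_{a<t<b}$ be an increasing or a decreasing family of nonempty finite sets of lines. Suppose that any two lines of the family differ by at most $\omega$ on $(a,b)$. Let $f_-(t)$ and $f_+(t)$ be the lowest and highest values at $t$ of the lines in $\mathcal L_t$, and put

$$V=\{(t,y):\ a<t<b,\ f_-(t)\le y\le f_+(t)\}.$$

For each integer $q\ge1$, the set $V$ contains at most $q$ open parallelograms such that the rest of $\overline V$ is covered by $Cq$ closed convex sets of total area at most $C\omega(b-a)/q$.

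*Proof:* Subtract one line of the family from all of them. The lines are then bounded by $\omega$, and their slopes by $\sigma=2\omega/(b-a)$.

If the family decreases, then $f_+(t')\le f_+(t)+\sigma(t'-t)$ for $t<t'$. Thus $f_+(t)-\sigma t$ is monotone, and $f_+$ has total variation at most $6\omega$. The same holds for $f_-$ and, by reflection, for an increasing family.

Cut $(a,b)$ into $q$ equal intervals. Over each, take the open rectangle between $\sup f_-$ and $\inf f_+$, if it is nonempty. The rest of $\overline V$ is covered by the closed rectangles between $\inf f_\pm$ and $\sup f_\pm$, and by vertical segments at the ends of the intervals. Their total area is at most $12\omega(b-a)/q$. Adding back the subtracted line turns rectangles into parallelograms. ∎

### B. Rays in Opposite Directions

Suppose that the red rays end on $t=3$ and that $\mathcal B$ is nonempty. For each blue point keep two rays whose slopes differ by at least $\alpha/2$.

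*1) Groups and Runs:* Sweep the plane by the line $t=s$, with the time $s$ increasing from $0$. If $t_z\le s<t_x$, both rays of $x$ lie strictly on one side of the red ray of $z$ over $[t_z,t_x]$.

At time $s$, divide the blue points with $t_x>s$ into *groups*. Two points are in the same group if they lie on the same side of every red ray with $t_z\le s$. The *hull* of a group is the convex hull of the parts of its members' rays in $\{t\ge s\}$.

Hulls of different groups at the same time are strictly separated by the line of a red ray. As $s$ grows, groups only split or lose members, and hulls shrink. Groups are constant, and hulls vary continuously, on each interval $[s',s'')$ between consecutive abscissas of the points.

A *run* starts from a group with hull $Q$ at a time $s_0$. At a time $s\ge s_0$, call a subgroup *leading* if its hull has area greater than $|Q|/2$. There is at most one leading subgroup. It exists for $s$ in an interval $[s_0,s_1)$, and its hulls $Q_s$ decrease.

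The *children* of the run are the nonleading groups that arise from the leading group at the times in $(s_0,s_1]$. They include everything that remains of it at time $s_1$. The hull of a child is taken at its time of birth. These hulls lie in $Q$, have area at most $|Q|/2$, and are pairwise separated by lines of red rays.

Each original member $x$ either enters a child, or stays in the leading group at all times before $t_x$. In the second case we say that $x$ *ends* in this run.

Start with the single group $\mathcal B$ at time $0$. Its hull lies in $[0,2]\times[-6,7]$. Start a run from it, and from each child, whenever the hull has area greater than $\tau$. Otherwise call the hull a *leaf*.

There are at most $CM$ generations, and the hulls in one generation are disjoint. So there are at most $CM/\tau$ runs, and their initial hulls have total area at most $CM$. Different leaves lie in different faces of the arrangement of red lines. So there are at most $(1+\#\mathcal R)^2$ leaves.

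*2) The Potential:* For a hull $Q$ taken at time $s$, define

$$\Phi(Q)=\iint_Q(t-s)^{-\kappa}\,dt\,dy .$$

The next lemma is the key estimate. The terms of first order in $\kappa$ are paid for by the area swept during the run.

*Lemma 4:* If a run starts from $Q$ and its children have hulls $Q^1,Q^2,\dots$, then

$$\sum_i\Phi(Q^i)\le(1+C\kappa^2)\,\Phi(Q).$$

*Proof:* Translate and rescale the axes so that $s_0=0$, the projection of $Q$ on the $t$-axis is $[0,1]$, and its longest vertical section has length $1$. All potentials are multiplied by the same factor. By convexity, $1/2\le|Q|\le1$. Hence $\Phi(Q)\ge1/2$.

For $s<s_1$, let $w_s(t)$ be the length of the section of $Q_s$ at $t$, and put $e(s)=w_s(s)$. Put $e(s)=0$ for $s\ge s_1$. Let $\sigma(s)$ be the difference between the largest and the smallest slope of the rays in the leading group. Then

$$w_s(s+d)\le\min\{1,\ e(s)+\sigma(s)d\},\qquad w_s(s+d)=0\ \text{ for }d>1. \tag{8}$$

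The sections of $Q_s$ at $t=s$ sweep a set $D\subset Q$, which is disjoint from the hulls of the children. Its area is $\lambda=\int e(s)\,ds\le1$.

Rays of the leading group at time $s$ belong to the leading group at all earlier times. The integral over $[0,s]$ of the absolute value of a linear function with slope $\sigma$ is at least $|\sigma|s^2/4$. Therefore

$$\sigma(s)\le4\lambda/s^2. \tag{9}$$

For the same reason, $e(s)\le e(t)+\sigma(s)(s-t)$ for $t\le s$. Integration in $t$ gives $e(s)\le3\lambda/s$. By (8),

$$1/4\le|Q_s|\le e(s)+\sigma(s)/2\le5\lambda/s^2 .$$

Thus

$$s_1\le\sqrt{20\lambda}. \tag{10}$$

Let $v(s,t)$ be the total length of the sections at $t$ of the children born after time $s$. For a child born at time $b$, use the identity

$$(t-b)^{-\kappa}=t^{-\kappa}+\kappa\int_0^b(t-s)^{-\kappa-1}ds .$$

Since the children are disjoint subsets of $Q\setminus D$, this gives

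$$\sum_i\Phi(Q^i)\le\Phi(Q)-\int_0^\infty e(t)t^{-\kappa}dt+\kappa\int_0^{s_1}\!\!\int_0^\infty v(s,s+d)\,d^{-\kappa-1}\,dd\,ds. \tag{11}$$

The children born after $s$, and the part of $D$ to the right of $s$, are disjoint subsets of $Q_s$. Hence

$$v(s,s+d)\le\big[w_s(s+d)-e(s)\big]+\big[e(s)-e(s+d)\big].$$

The function $e$ has bounded variation and compact support, so the integral of the second bracket converges absolutely. Its contribution to (11) is

$$\kappa\int_0^\infty d^{-\kappa-1}\int_0^de(s)\,ds\,dd=\int_0^\infty e(s)s^{-\kappa}ds .$$

This cancels the negative term in (11).

By (8), the first bracket is at most $(\sigma(s)d)^{1/3}$ for $d\le1$, and it equals $-e(s)$ for $d>1$. Using $\kappa\le1/6$, (9), and (10), we obtain

$$\sum_i\Phi(Q^i)-\Phi(Q)\le\int_0^{s_1}\big[6\kappa\,\sigma(s)^{1/3}-e(s)\big]ds\le48\kappa\sqrt\lambda-\lambda\le576\kappa^2 .$$

The assertion follows because $\Phi(Q)\ge1/2$. ∎

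*3) Points in Leaves:* The potential of the first hull is at most $C$. By Lemma 4, the potentials of all leaves sum to at most $Ce^{C\kappa^2M}$.

Let $x$ belong to the group of a leaf born at time $s$. The leaf contains the triangle between the two rays of $x$. Hence $\alpha(t_x-s)^2/4\le\tau$, that is,

$$t_x-s\le d_0:=2\sqrt{\tau/\alpha}.$$

Put into $E$ the part of each leaf with $t\le s+d_0$. By the definition of $\Phi$, these parts have total area at most $Cd_0^\kappa e^{C\kappa^2M}$. This is the first term in (7).

*4) Points That End in a Run:* Normalize the run as in Lemma 4. Put $Q\cap\{t\le\zeta\}$ into $E$. Its area is at most $\zeta$.

If $s_1>\zeta$, apply Lemma 3 on $(\zeta,s_1)$ to the lines of the leading groups. By (9) we may take $\omega=5\zeta^{-2}$. Take $q=\lceil\zeta^{-3}\rceil$. Add the parallelograms to $A$ and the convex sets to $E$.

The set $V$ contains no red point $z$, since at time $t_z$ the leading hull lies strictly on one side of the line of $z$. Every blue point that ends in the run with $t_x>\zeta$ belongs to $\overline V$.

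In the original coordinates, each run adds at most $C\zeta^{-3}$ sets, and it adds area at most $C\zeta|Q|$ to $E$. Summing over the runs proves Theorem 3 in this case.

### C. Rays in the Same Direction

Now suppose that the red rays end on $t=0$. Call the endpoint of a ray on this line its *foot*. The feet of the rays of a blue point form a subset of $[-6,7]$ of measure at least $\alpha$.

Choose $N=\lceil13\alpha^{-1}\log(1+\#\mathcal B)\rceil$ independent uniform points of $[-6,7]$. With positive probability they hit all these subsets. So we can keep one ray for each blue point and use at most $N$ different blue feet.

For $t\in[1,2]$, the feet of the red rays with $t_z\ge t$ divide the blue feet into *blocks* of consecutive points. As $t$ decreases, blocks only split. Thus at most $2N$ different blocks occur, and each block $\beta$ is present for $t$ in an interval $I_\beta$.

For $t\in I_\beta$, let $\mathcal L_t$ consist of the lines of the kept rays with foot in $\beta$ and $t_x\ge t$. This family is monotone. Apply Lemma 3, with $q=\lceil1/\zeta\rceil$, on the interior of the interval where it is nonempty. Add the parallelograms to $A$ and the convex sets to $E$. Also add to $E$ the vertical sections of $S$ at the two ends of this interval.

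Every blue point is covered. No red point $z$ lies in $V$, because all lines of $\mathcal L_{t_z}$ pass strictly on one side of it.

It remains to bound the area. Consider all kept lines with foot in $\beta$. Let $u_\beta$ and $u'_\beta$ be the lengths of the intervals they span at $t=0$ and $t=1$. On $[0,2]$, any two of them differ by at most $\omega_\beta=u_\beta+2u'_\beta$.

Two blocks present at the same time are separated by a red ray over all of $[0,1]$. Their intervals at $t=0$ are therefore disjoint, and so are their intervals at $t=1$. At each time, the sum of $\omega_\beta$ over the blocks present is thus at most $39$. Integration over $[1,2]$ gives

$$\sum_\beta\omega_\beta\operatorname{length}(I_\beta)\le39 .$$

Hence $|E|\le C\zeta$, and at most $CN/\zeta$ sets are used. This completes the proof of Theorem 3. ∎

### D. From Stars to Rays

Let $R_\Gamma(\theta)\le\varepsilon$. Then $\varepsilon\ge1/n$, so $m\le2\log n$. We may assume that $\varepsilon$ is below a small constant and that

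$$\log n\le\varepsilon^{-1/200}. \tag{12}$$

Otherwise the right side of (3), with $c\le1/200$ and $C$ large, exceeds $(\theta_1-\theta_0)^2$.

*Lemma 5:* Under these assumptions, there are $k\le Cn\varepsilon^{0.32}$ and $g\in\mathcal F_k$ such that

$$\|g-\theta\|^2\le C\log n\cdot\exp(-cJ^2/m).$$

*Proof:* The proof has four steps.

*1) Types of Points:* Call $x$ *good* if $r_\Gamma(x)<\sqrt\varepsilon$. The other points have outer measure at most $\sqrt\varepsilon$. A good point has a $\Gamma$-star of area at least $a=1/(n\sqrt\varepsilon)$ on which $|\theta-\theta(x)|\le\varepsilon^{1/4}$.

Let $\rho(\phi)\le\sqrt2$ be the radial function of this star, so that $\frac12\int\rho^2d\phi\ge a$. Directions with $\rho^2\le a/(2\pi)$ contribute at most $a/2$. The others fall into $I\le C\log n$ classes of the form $h<\rho\le2h$, where $h\le1$ is a power of $2$.

One class has angular measure at least $a/(4Ih^2)$. If $\Gamma<\infty$, its measure is also at least $2\pi/\Gamma$, since it contains a whole sector. Divide the circle into eight equal arcs, and choose the arc $\omega$ with the largest share of this class. Then the star contains segments of length $h$ from $x$ in a subset of $\omega$ of measure at least

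$$\alpha_h=\max\Big\{\frac a{32Ih^2},\ \frac\pi{4\Gamma}\Big\}. \tag{13}$$

Call $(h,\omega)$ the *type* of $x$. By (12), $1/\alpha_h\le C\min\{\Gamma,n\}$.

Put $q=\lceil\varepsilon^{-1/100}\rceil$ and $\delta=(\theta_1-\theta_0)/q$. Then $\delta\ge\varepsilon^{1/4}$. Fix a level $c_j=\theta_0+j\delta$, where $1\le j\le q$. Call a good point *high* if $\theta(x)>c_j+\delta$, and *low* if $\theta(x)<c_j-\delta$. Stars of high points lie in $\{\theta>c_j\}$, and stars of low points lie in $\{\theta<c_j\}$. So they never meet.

*2) Separation of Two Types:* Fix one of the two classes, high or low, a length $h$, and two arcs $\omega,\omega'$. Color blue the points of this class with type $(h,\omega)$. Color red the points of the other class with type $(h',\omega')$ for some $h'\ge h$.

The lines through the midpoints of the two arcs form an angle of at most $\pi/2$. Take their bisector as the $t$-axis, oriented so that $\omega$ points to the left. All directions in both arcs make an angle of at most $3\pi/8$ with this line.

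Partition the plane into squares of side $h/6$ aligned with these coordinates. At most $Ch^{-2}$ of them meet $\Omega$, and their total area is at most $C$. Rescale one such square to $S$. Since $\tan(3\pi/8)<3$ and $\cos(3\pi/8)>1/3$, its colored points have rays as required in Section V-A, with $\alpha=\alpha_h$.

Cut $S$ into subsquares of side $n^{-2}$, and choose one red point from each subsquare that contains one. Do the same for the blue points, with side $n^{-10}$. Apply Theorem 3 to these finite sets, with

$$\tau=\alpha_h\varepsilon^{1/8},\qquad\zeta=\varepsilon^{1/100},\qquad\kappa=c_1J/m .$$

Here $M\le Cm$. For a sufficiently small constant $c_1\le1/6$,

$$|E|\le C\exp(-\kappa J/16+C\kappa^2m)+Cm\zeta\le\mu:=C\exp(-cJ^2/m).$$

The last step uses (12) and the inequality $J^2/m\le J$. By (13), the number of parallelograms is at most

$$Ch^2n\,\varepsilon^{3/8-3/100}\log^2n\le Cn. \tag{14}$$

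The conclusion extends to the points that were not chosen. A red point in $A$ is within $2n^{-2}$ of the boundary of one of at most $Cn$ parallelograms. A blue point outside $A\cup E$ is within $2n^{-10}$ of the boundary of one of at most $Cn^8$ convex sets. The points of $S$ within distance $d$ of the boundary of a convex set have area at most $Cd$. So these exceptions have outer measure at most $C/n\le C\mu$.

Intersect each $A$ with its square, undo the rescaling, and take the union over the squares. The resulting set contains all blue points and no red points, apart from a set of outer measure $C\mu$.

*3) Separation at One Level:* Intersect the sets just obtained over $\omega'$, and then take the union over $\omega$. For each $h$ this gives two sets, $A_h^{\rm high}$ and $A_h^{\rm low}$. Apart from outer measure $C\mu$, each contains the points of its own class with length $h$, and excludes the points of the other class with length at least $h$.

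List these sets in order of increasing $h$. Label a point by the class of the first set that contains it, and label it low if there is none. Let $A_j$ be the set labeled high. The high and low points that are labeled incorrectly have outer measure at most $CI\mu$.

The set $A_j$ has a Boolean expression in which each $A_h^{\rm high}$ and $A_h^{\rm low}$ occurs once. Each parallelogram intersected with a square uses eight half-planes. By (12) and (14), all $q$ levels together use at most

$$k\le Cn\,\varepsilon^{3/8-4/100}\log^3n\le Cn\varepsilon^{0.32}$$

half-planes. For small $\varepsilon$, this is at most $n$. Replace each half-plane by an approximation from $\mathcal H_n$. This changes each $A_j$ by area at most $kn^{-2}\le1/n$.

*4) Summation over Levels:* Define $g$ by (2). A good point is high or low at all but at most three levels. At such a point,

$$|g(x)-\theta(x)|\le C\delta+\delta\cdot\#\{j:\ x\text{ is labeled incorrectly at level }j\}.$$

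Both functions take values in $\Theta$. Integration therefore gives

$$\|g-\theta\|^2\le C\big(\delta+I\mu+1/n+\sqrt\varepsilon\big)\le C\log n\cdot\exp(-cJ^2/m).$$

This is the assertion. ∎

### E. Proof of Theorem 1

We use a standard bound for least squares. Let $\mathcal F$ be a finite family of functions with values in $\Theta$, and let $\tilde g\in\mathcal F$ be a least squares fit to $n'$ observations. Then

$$\boldsymbol E\|\tilde g-\theta\|^2\le\min_{g\in\mathcal F}\|g-\theta\|^2+C\sqrt{\log(2\#\mathcal F)/n'} . \tag{15}$$

To verify it, let $Z(g)$ be the sample mean of $g(X_i)^2-2Y_ig(X_i)$. Then $\boldsymbol EZ(g)=\|g-\theta\|^2-\|\theta\|^2$. So the excess risk is at most $2\boldsymbol E\max_g|Z(g)-\boldsymbol EZ(g)|$.

Symmetrize with independent random signs $\xi_i$, and condition on the data. For a finite set $\mathcal V$ of vectors,

$$\boldsymbol E\max_{v\in\mathcal V}\Big|\sum_i\xi_iv_i\Big|\le\sqrt{2\log(2\#\mathcal V)}\ \max_{v\in\mathcal V}\Big(\sum_iv_i^2\Big)^{1/2};$$

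see [16]. Here $|v_i|\le C(1+|Y_i|)$ and $\boldsymbol EY_i^2\le C$, which gives (15).

Apply (15) to $\mathcal F_k$, with $k$ from Lemma 5. Then apply it to $\{\tilde\theta_1,\dots,\tilde\theta_n\}$, conditionally on the first half of the sample. We obtain

$$\boldsymbol E\|\hat\theta-\theta\|^2\le C\log n\cdot e^{-cJ^2/m}+C\sqrt{k\log n/n}.$$

By (12), the last term is at most $C\varepsilon^{0.15}\le Ce^{-0.15J^2/m}$. This proves (3). ∎

## VI. Conclusion

The ideal star-shaped neighborhood cannot be imitated with a logarithmic payment in the integrated risk, but its risk still constrains the image. Under a uniform random design, an ideal risk $\varepsilon$ guarantees a data-driven risk of the form $\exp\{-c\log^2(1/\varepsilon)/\log(\min\{\Gamma,n\}/\varepsilon)\}$, up to a factor $\log n$. The order of this exponent cannot be improved. The bound is a fixed power of $\varepsilon$ for a moderate number of sectors, and the guarantee can vanish entirely when all star-shaped sets are allowed.

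Several questions remain open. The factor $\log n$ in (3) leaves uniform consistency for $\Gamma=\infty$ undecided when $\log(1/\varepsilon)$ lies between the orders $\sqrt{\log n}$ and $\sqrt{\log n\log\log n}$. The best constant in the exponent is not determined. It is also not known whether (3) holds for a mean-square bias, or whether a fast directional algorithm attains it.

## References

[1] V. Katkovnik and V. Spokoiny, "Spatially adaptive estimation via fitted local likelihood techniques," *IEEE Trans. Signal Process.*, vol. 56, no. 3, pp. 873–886, 2008.

[2] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, 1990.

[3] O. V. Lepski, E. Mammen, and V. G. Spokoiny, "Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors," *Ann. Stat.*, vol. 25, no. 3, pp. 929–947, 1997.

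[4] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Meth. Stat.*, vol. 6, pp. 135–170, 1997.

[5] V. Katkovnik, A. Foi, K. Egiazarian, and J. Astola, "Directional varying scale approximations for anisotropic signal processing," in *Proc. XII Eur. Signal Process. Conf.*, 2004, pp. 101–104.

[6] A. Foi, "Anisotropic nonparametric image processing: Theory, algorithms and applications," Ph.D. thesis, Politecnico di Milano, 2005.

[7] A. Goldenshluger and O. Lepski, "Universal pointwise selection rule in multivariate function estimation," *Bernoulli*, vol. 14, no. 4, pp. 1150–1190, 2008.

[8] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. New York: Springer, 1993.

[9] E. Arias-Castro, J. Salmon, and R. Willett, "Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods," *SIAM J. Imaging Sci.*, vol. 5, no. 3, pp. 944–992, 2012.

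[10] A. Maleki, M. Narayan, and R. G. Baraniuk, "Anisotropic nonlocal means denoising," *Appl. Comput. Harmon. Anal.*, vol. 35, no. 3, pp. 452–482, 2013.

[11] O. Nikodym, "Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles," *Fund. Math.*, vol. 10, pp. 116–168, 1927.

[12] A. Chang, M. Chen, S. Guo, M. Shen, T. Yang, and J. Zahl, "On planar Nikodym-type sets," arXiv:2609.39217, 2026.

[13] G. A. Karagulyan, "On unboundedness of maximal operators for directional Hilbert transforms," *Proc. Amer. Math. Soc.*, vol. 135, no. 10, pp. 3133–3141, 2007.

[14] R. Schwartz, "Pappus's theorem and the modular group," *Publ. Math. IHÉS*, vol. 78, pp. 187–206, 1993.

[15] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed. Berlin: Springer, 2008.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford Univ. Press, 2013.
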